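# Lifted Consensus Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a generic $d\times n$ matrix of rank $r$ from generic errors at adversarial locations, with no coherence assumption. The R2PCA algorithm of Pimentel-Alarcón and Nowak corrects a fraction $p\le 1/(2r+2)$ of each row, at a cost exponential in $pr^2$. We introduce LCPCA, which looks for consensus among products of powers of the columns. For $d\ge Cr$, it improves their theorem in three ways. First, it corrects a fraction $1/2-\varepsilon$ of each row in $(d+n)2^{O(r)}$ operations when $n\ge 2^{Cr}$, and the constant $1/2$ is optimal. Second, under their sparsity assumption, it finds the principal subspace in $O(r^9+dr^4)$ operations when $n\ge Cr^2$, with no exponential factor. Third, it corrects a fraction of order $\log n/(r\log 2r)$ in polynomial time. We also show that testing ranks of submatrices, as R2PCA does, needs $e^{\Omega(pr^2)}$ tests once $p\ge3/r$.

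## 1 Introduction

Data often lie in a low-dimensional subspace, except for scattered entries that are grossly wrong. Robust principal component analysis (RPCA) models such data as a rank-$r$ matrix plus a sparse one, and asks to separate the two. If the low-rank part is incoherent, convex programming corrects a constant fraction of randomly located errors [2]. For adversarial locations, a line of work beginning with [3] reaches a fraction of order $1/(\mu r)$ of each row and column, where $\mu$ is the coherence [4, 5]. Approximate recovery without incoherence is possible when the locations are random [6].

Pimentel-Alarcón and Nowak [1] replace incoherence by genericity and allow adversarial locations. Their algorithm, R2PCA, adapts RANSAC [7] by drawing $(r+1)\times(r+1)$ submatrices until it sees a singular one. All entries of that submatrix must be uncorrupted, so an error rate $p$ costs about $e^{pr^2}$ draws.

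Faster methods exist when entire columns are outliers. Hardt and Moitra [8] observe that a sample is linearly dependent as soon as it contains enough inliers. This handles an inlier fraction above $r/d$. Bhaskara, Chen, Perreault and Vijayaraghavan [9] apply the test to $t$-th tensor powers and reach about $(r/d)^t$, for constant $t$. A similar attack, attributed to Raz, is known for the subspace learning problem of [10]. See [11, 12] for recent work on outlying columns.

The guarantees in [8, 9] need outliers that are generic in the ambient space, so that only inliers take part in a dependence. This fails in RPCA. For instance, $r+2$ columns whose only error is in the same row are dependent, although each is an outlier.

Our contribution is LCPCA, a lifted consensus algorithm for entrywise errors. It has two ingredients. The first is a test that extends the tensor powers of [9] to products over several groups of columns. This trades time for data, in the spirit of the Kikuchi hierarchy [13]. The second converts any dependence, whatever its cause, into entries that are certainly uncorrupted. We add errors of our own for as long as the dependence survives, and keep the entries that cannot be perturbed. This is a hybrid argument of the kind used in [14].

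Our main result lowers the exponent from $pr^2$ to $O(pr\log(1/p))$ for $1/r\le p\le 1/2-\varepsilon$, given enough columns. We know of no earlier polynomial-time guarantee beyond order $1/r$ in the model of [1].

## 2 Model and Main Results

The data form a $d\times n$ matrix

$$\mathbf M=\mathbf L+\mathbf S,$$

where $\mathbf L$ has known rank $r$ and column space $U$. An entry is *clean* if $\mathbf S$ vanishes there. We keep the genericity assumptions of [1]:

**(A1)** $U$ has a density with respect to the uniform measure on the Grassmannian.

**(A2)** Given $U$, the columns of $\mathbf L$ are independent and have densities on $U$.

**(A3)** The nonzero values of $\mathbf S$ have densities, and are independent of each other and of $\mathbf L$.

An adversary may choose the support of $\mathbf S$ after seeing $\mathbf L$. The remaining assumption in [1] is:

**(A4)** For some $\alpha\ge1$, each row contains at most $\frac{n-r}{2(r+1)^\alpha}$ errors, and each column at most $\frac{d-r}{2(r+1)^{\alpha-1}}$.

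By Theorem 1 of [1], under **A1–A4**, R2PCA recovers $U$, $\mathbf L$ and $\mathbf S$ in at most $(d+n-r)2^{(r+1)^{2-\alpha}}$ expected iterations. We fix $\varepsilon\in(0,1/4]$ and replace **A4** by:

**(A4′)** Each row contains at most $pn$ errors, where $0<p\le 1/2-\varepsilon$.

As in [1], arithmetic is exact. We count arithmetic operations, comparisons and random draws. Expectations are over the randomness of the algorithm.

Our main result concerns LCPCA (Algorithm 1). Its free parameter $k$ trades running time for columns. Appendix A gives the parameter settings and the proof.

**Theorem 1.** *There are constants $K,C$, depending only on $\varepsilon$, with the following property. Let **A1–A3** and **A4′** hold. Put $\ell=\min\{r,\lceil Kpr\rceil\}$, choose an integer $1\le k\le r/\ell$, and put $\lambda=r/(k\ell)$. Suppose that*

$$d\ge Cr,\qquad n\ge C^{\ell}\lambda^{\ell-1}r. \tag{1}$$

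*Then with probability 1, LCPCA returns a basis $\hat{\mathbf U}$ of $U$, and its expected number of operations is at most*

$$(C\lambda)^{6k\ell}+C^{\ell}r^4d. \tag{2}$$

*If also each column contains at most $q(d-r)$ errors, with $q<1$, then $O(nr^3(1-q)^{-(r+1)})$ further expected operations give $\hat{\mathbf\Theta}$ such that $\mathbf L=\hat{\mathbf U}\hat{\mathbf\Theta}$ and $\mathbf S=\mathbf M-\hat{\mathbf U}\hat{\mathbf\Theta}$.*

For $k=1$ and $p\ge1/r$, both the number of columns required and the first term of (2) are $e^{O(pr\log(1/p))}$. The next corollary, proved in Appendix B, lists the main cases.

**Corollary 1.** *There are $C,c>0$, depending only on $\varepsilon$, such that the following hold with probability 1 under **A1–A3** whenever $d,n\ge Cr$.*

*(a) Under **A4′** with $p\le c\log(n/r)/r$ and $q\le1-\varepsilon$, a factorization of $\mathbf L$ is recovered in $(d+n)2^{O(r)}$ expected operations. This includes $p=1/2-\varepsilon$ when $n\ge2^{Cr}$.*

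*(b) Under **A4** with any $\alpha\ge1$, if $n\ge Cr^2$, then $U$ is recovered in $O(r^9+dr^4)$ expected operations.*

*(c) Under **A4′** with $q\le p\le c\log n/(r\log 2r)$, both $\mathbf L$ and $\mathbf S$ are recovered in expected time polynomial in $d$ and $n$.*

| | R2PCA [1] | LCPCA | Columns needed |
|---|---|---|---|
| Row error rate at cost $(d+n)2^{O(r)}$ | $1/(2r+2)$ | $1/2-\varepsilon$ | $2^{Cr}$ |
| Cost of finding $U$ under **A4**, $\alpha=1$ | $(d-r)2^{r+1}$ iterations | $O(r^9+dr^4)$ | $Cr^2$ |
| Order of row error rate in polynomial time | at most $\log(dn)/r^2$ | $\min\{1,\ \log n/(r\log 2r)\}$ | $Cr$ |

**Remark 1.** The bound $p$ affects only the running time. With probability 1, LCPCA never returns a wrong answer. It can therefore be run side by side with R2PCA, which retains the guarantee of [1] when (1) fails.

**Remark 2.** Once $U$ is known, we decode each column as in [1], by what coding theorists call information-set decoding [15]. We do not speed up this step. A column that uses its whole allowance under **A4** has the same bound of $2^{(r+1)^{2-\alpha}}$ trials as before.

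## 3 Algorithm

LCPCA finds one projection of $U$, extends it to all rows, and then decodes the columns. Subscripts denote restrictions to sets of rows and columns.

Consider a random set $W$ of $a=O(r)$ rows. On average, a fraction $e^{-O(pr)}$ of the columns is clean on $W$. R2PCA waits for $r+1$ clean columns in succession. We instead use a test that responds to a small fraction of them.

Fix positive integers $k,s,t,a$ and a number $\eta\in(0,1)$, with $a\ge ks\ge r$. Put

$$b=ks,\qquad g=\binom{s+t-1}{t},\qquad N=kg,\qquad h=\lceil r/\eta\rceil .$$

Let $\mathbf G$ be the $b\times a$ Vandermonde matrix with entries $G_{uv}=v^{u-1}$. Any $b$ of its columns are independent.

Divide the columns of $\mathbf X\in\mathbb R^{a\times N}$ into $k$ groups of size $g$, and let $\mathbf x_{uv}$ be column $v$ of group $u$. Let $\mathbf z$ be a vector of $b$ indeterminates. We call $\mathbf X$ *dependent* if the $g^k$ polynomials

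$$\prod_{u=1}^k\big(\mathbf z^{\mathsf T}\mathbf G\mathbf x_{uv_u}\big)^t,\qquad (v_1,\dots,v_k)\in\{1,\dots,g\}^k, \tag{3}$$

are linearly dependent. This is a rank test on their coefficient matrix $\mathbf\Lambda$, which has $D=\binom{b+kt-1}{kt}$ rows. The dependent matrices are thus the zeros of the polynomial $\det(\mathbf\Lambda^{\mathsf T}\mathbf\Lambda)$.

**Lemma 1.** *(i) Some $\mathbf X$ is not dependent. (ii) Suppose that*

$$(\eta g)^k>\binom{r+kt-1}{kt}. \tag{4}$$

*If each group has at least $\eta g$ columns in $U_W$, then $\mathbf X$ is dependent.*

A dependence may involve corrupted columns, so we locate clean entries indirectly. Perturbing an entry that already holds a generic error cannot change the result of the test. Hence any entry whose perturbation destroys the dependence is clean. After all other entries have been perturbed, the remaining positions can be used to test new columns for errors.

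**Algorithm 1: Lifted Consensus PCA (LCPCA)**

**Input:** $\mathbf M$, $r$, parameters $k,s,t,a,\eta$, and $Q=\lceil e^{2p(r+1)/\varepsilon}\ln(1/\varepsilon)\rceil$.

**PART 1: Find one projection.** Steps 1–5 form a *round*.

1. Draw a uniform set $W$ of $a$ rows and a uniform sequence of $N+h$ distinct columns. Let $\mathbf X$ be the restriction of $\mathbf M$ to $W$ and the first $N$ of these columns. The other $h$ form the *reserve*.
2. If $\mathbf X$ is not dependent, start a new round.
3. Visit each position of $\mathbf X$ once, and add a fresh $\mathcal N(0,1)$ variable to it. If $\mathbf X$ stops being dependent, undo this addition and *mark* the position.
4. Let $\nu$ be the first column of $\mathbf X$ with a mark, and let $I\subseteq W$ be its marked rows. For each reserve column $j$, copy $\mathbf X$ and replace $\mathbf X_{I,\nu}$ by $\mathbf M_{I,j}$. *Accept* $j$ if the copy is dependent.
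5. If there is a set $J_0$ of $r$ accepted columns, put $\hat{\mathbf U}_I=\mathbf M_{I,J_0}$. Otherwise start a new round.

**PART 2: Extend to all rows.** For each row $i\notin I$:

6. Start with $J=\emptyset$, and repeat the following *draw* until $|J|=r+1$. Pick a uniform column $j$ of $\mathbf M$ and $Q$ independent uniform $(r+1)$-subsets $\omega\subseteq I$. If $\hat{\mathbf U}_\omega\boldsymbol\theta=\mathbf M_{\omega,j}$ is solvable for one of them, insert $j$ in the set $J$ and record the solution $\boldsymbol\theta_j$.
7. If some $\mathbf u$ satisfies $\mathbf u^{\mathsf T}\boldsymbol\theta_j=M_{ij}$ for all $j\in J$, make it row $i$ of $\hat{\mathbf U}$. Otherwise return to step 6.

**PART 3: Decode the columns.**

8. For each column $j$, draw uniform $(r+1)$-sets $\omega$ of rows until $\hat{\mathbf U}_\omega\boldsymbol\theta=\mathbf M_{\omega,j}$ is solvable. The solution is column $j$ of $\hat{\mathbf\Theta}$.

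**Output:** $\hat{\mathbf U}$ after Part 2, and $\hat{\mathbf\Theta}$ after Part 3.

## 4 More about our Assumptions

Assumptions **A1–A3** place no bound on coherence or on the size of the errors. They do exclude error values tailored to $\mathbf L$, as well as dense noise. The results in [4, 5] allow tailored values, so they neither imply ours nor follow from them.

The next proposition, proved in Appendix C, shows how far the other conditions could be relaxed.

**Proposition 1.** *Let **A1–A3** hold.*

*(a) Let $n$ be even and $d\ge2r$. There is a support with $n/2$ errors per row, and at most $\lceil d/2\rceil$ per column, on which every estimator recovers $U$ with probability 0.*

*For (b) and (c), let $pn$ be an integer and $p\ge3/r$. Corrupt a uniform set of $pn$ entries in each row, independently across rows.*

*(b) Any fixed submatrix of $\mathbf M$ is rank deficient with probability at most $e^{-pr^2/2}$. A procedure that only queries ranks of submatrices, even adaptively, needs at least $\frac12e^{pr^2/2}$ queries to find a deficient one with probability $1/2$.*

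*(c) If $d\le n\le re^{pr/12}$, then with probability at least $1-e^{-pr^2/6}$ there is no clean $(r+1)\times(r+1)$ submatrix.*

By (a), the constant $1/2$ in **A4′** is optimal.

Part (b) applies to R2PCA, and to the test of [8] on any subset of rows. At $p=3/r$ these need $e^{\Omega(r)}$ tests, while LCPCA needs only polynomially many columns and operations.

By (c), when $d\le n$, the range $p=O(\log(n/r)/r)$ in Corollary 1(a) is optimal up to a constant among methods that find a clean submatrix of order $r+1$. It is also the range of the untouched-minor argument in matrix rigidity [16, 17]. We do not claim that (1) is necessary for other methods.

## 5 Conclusions

Given enough columns, LCPCA takes random consensus up to the optimal row error rate, and removes almost a factor $r$ from the exponent of its cost. The result is theoretical: the constants are large, and we prove no stability under noise. It remains open whether the factor $\log(1/p)$ in the exponent can be removed, and whether a constant error rate can be handled in time $2^{O(r)}$ with polynomially many columns.

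# Supplementary Material

## A Proof of Theorem 1

We first show that every output is correct. We then bound the running time and choose the parameters.

### Genericity

There are finitely many supports, so we may fix one. The law of $(\mathbf L,\mathbf S)$ is then absolutely continuous with respect to the following Gaussian model: $\mathbf L=\mathbf U\mathbf\Theta$, and the entries of $\mathbf U\in\mathbb R^{d\times r}$, those of $\mathbf\Theta\in\mathbb R^{r\times n}$, and the errors are independent $\mathcal N(0,1)$. It suffices to prove our almost sure statements in this model.

A nonzero polynomial vanishes only on a null set. The following therefore hold almost surely.

**(G1)** Every $r\times r$ minor of $\mathbf L$ is nonzero.

**(G2)** If $|W|=a$, $T\subseteq W$ and $|T|\ge b-r$, then $\mathbf G(U_W+\mathbb R^T)=\mathbb R^b$. Here $\mathbb R^T$ denotes the vectors supported on $T$.

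To see this, take $|T|=b-r$. The columns of $\mathbf G$ corresponding to $T$ are independent, and $\mathbf G$ is onto. So the determinant formed by these columns and $\mathbf G\mathbf U_W$ is a nonzero polynomial in $\mathbf U_W$.

**(G3)** For $|\omega|=r+1$, the vector $\mathbf M_{\omega,j}$ lies in $U_\omega$ if and only if it is clean. For $|J|=r+1$, the vector $\mathbf M_{i,J}$ lies in the row space of $\mathbf L$ restricted to $J$ if and only if it is clean.

Indeed, by **G1** the normal vector of the hyperplane $U_\omega$ has no zero entry. Its inner product with a corrupted $\mathbf M_{\omega,j}$ is thus a nontrivial linear form in the errors. Rows are treated in the same way.

### Proof of Lemma 1

(i) Split the $b$ indeterminates into $k$ blocks of size $s$. The forms of degree $t$ in one block make up a space of dimension $g$, which by polarization is spanned by $t$-th powers of linear forms. Since $\mathbf G$ is onto, we can choose group $u$ so that its powers $(\mathbf z^{\mathsf T}\mathbf G\mathbf x_{uv})^t$ are a basis of this space for block $u$. Products of bases in disjoint sets of variables are linearly independent.

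(ii) At least $(\eta g)^k$ of the products (3) use only columns in $U_W$. Each is a homogeneous polynomial of degree $kt$ in the $r$ entries of $\mathbf z^{\mathsf T}\mathbf G\mathbf U_W$. Such polynomials span a space of dimension at most $\binom{r+kt-1}{kt}$. Now apply (4). $\square$

### Correctness

**Lemma 2.** *Almost surely, in every round that reaches step 3, some position is marked, $|I|>a-b+r$, and a reserve column is accepted if and only if it is clean on $I$.*

*Proof.* Condition on $\mathbf U$ and on the choices in step 1. Let $\mathbf X^0$ be the matrix drawn in that step, and let $\Sigma$ be its set of corrupted positions. Let $\mathbf Z$ hold the Gaussian variables of step 3, one per position. Write $\mathbf Z_F$ for $\mathbf Z$ with the entries outside $F$ set to zero.

For a set $F$ of positions, define the linear space

$$V(F)=\{\mathbf A+\mathbf E:\ \text{the columns of }\mathbf A\text{ lie in }U_W,\ \ \mathbf E\text{ is supported on }F\}.$$

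Call $F$ *safe* if every matrix in $V(F)$ is dependent. Subsets of safe sets are safe.

For fixed $F$, the matrix $\mathbf X^0+\mathbf Z_F$ is Gaussian with support $V(F\cup\Sigma)$. Dependence is the vanishing of a polynomial. So almost surely, for all of the finitely many $F$ at once,

$$\mathbf X^0+\mathbf Z_F\text{ is dependent}\iff F\cup\Sigma\text{ is safe}. \tag{5}$$

During step 3, let $F'$ be the set of positions whose perturbation has been kept so far. By (5), $F'\cup\Sigma$ is always safe. Adding a position of $\Sigma$ to $F'$ does not change this union, so no position of $\Sigma$ is marked. Hence the final set $F$ of unmarked positions contains $\Sigma$ and is safe.

When a position $e$ was marked, $F'\cup\Sigma\cup\{e\}$ was unsafe, and $F'\cup\Sigma\subseteq F$. So $F\cup\{e\}$ is unsafe. Thus *$F$ is a maximal safe set*. By Lemma 1(i), the set of all positions is unsafe, so some position is marked.

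Let $T=W\setminus I$, and let $e$ be a marked position in column $\nu$. Suppose that $|T|\ge b-r$. By **G2**, column $\nu$ already ranges over all of $\mathbb R^b$ in $\mathbf GV(F)$, so $\mathbf GV(F\cup\{e\})=\mathbf GV(F)$. The test depends on $\mathbf X$ only through $\mathbf G\mathbf X$. Hence $F\cup\{e\}$ is safe, a contradiction. It follows that $|I|>a-b+r$.

Finally, let $j$ be a reserve column, and let $E\subseteq I$ be its corrupted rows in $I$. For each fixed $F\supseteq\Sigma$, $\nu$ and $j$, the copy in step 4 is a Gaussian matrix with independent columns. Its column $\nu$ ranges freely on $T$, because of $\mathbf Z$, and over $U_I+\mathbb R^E$ on $I$. Its support is therefore $V(F\cup(E\times\{\nu\}))$. Almost surely, for all these choices at once, the copy is dependent exactly when $F\cup(E\times\{\nu\})$ is safe. For the maximal safe set found in step 3, this means $E=\emptyset$. $\square$

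By Lemma 2, Part 1 returns $\mathbf L_{I,J_0}$. By **G1**, the columns $J_0$ of $\mathbf L$ form a basis $\mathbf B$ of $U$. Write $\mathbf L=\mathbf B\mathbf\Theta'$. Again by **G1**, any $r$ rows of $\mathbf B$ are independent, and so are any $r$ columns of $\mathbf\Theta'$.

By **G3**, a system in step 6 is solvable exactly when its data are clean, and its unique solution is then column $j$ of $\mathbf\Theta'$. The same argument shows that step 7 returns row $i$ of $\mathbf B$, and that step 8 returns column $j$ of $\mathbf\Theta'$. Every output is therefore correct.

### Running time

Call the parameters *admissible* if (4) holds and there is $\delta>\eta$ such that, with $\gamma=(\delta-\eta)/3$,

$$(1-2p-\varepsilon)(a-b+r)\ge r, \tag{6}$$

$$d\ge3a,\qquad \delta\le\Big(1-\frac{pd}{d-a}\Big)^a, \tag{7}$$

$$n\ge (N+h)/\gamma,\qquad n\ge4r/\varepsilon. \tag{8}$$

**Lemma 3.** *With admissible parameters, each round succeeds with probability at least $\gamma^{k+2}$.*

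*Proof.* Let column $j$ contain $e_j$ errors. By **A4′**, the average of the $e_j$ is at most $pd$. Column $j$ is clean on $W$ with probability

$$\prod_{i=0}^{a-1}\Big(1-\frac{e_j}{d-i}\Big)_+\ \ge\ \Big(1-\frac{e_j}{d-a}\Big)_+^a .$$

The right side is convex and nonincreasing in $e_j$. By Jensen's inequality and (7), the expected fraction of columns clean on $W$ is at least $\delta$.

If $Y\in[0,1]$ and $\mathsf EY\ge y\ge\gamma$, then $\mathsf EY\le y-\gamma+\mathsf P(Y\ge y-\gamma)$, and hence

$$\mathsf P(Y\ge y-\gamma)\ge\gamma. \tag{9}$$

So with probability at least $\gamma$, at least $(\delta-\gamma)n$ columns are clean on $W$. Fix such a $W$.

By (8), we draw at most $\gamma n$ columns. Each is therefore clean on $W$ with probability at least $\delta-2\gamma$, given the earlier ones. Apply (9) in turn to the $k$ groups and to the reserve. With probability at least $\gamma^{k+1}$, each has a clean fraction of at least $\delta-3\gamma=\eta$.

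In that event $\mathbf X$ is dependent, by Lemma 1(ii). The reserve contains at least $\eta h\ge r$ columns clean on $W$, and these are accepted by Lemma 2. $\square$

A round makes at most $aN+h+1$ tests. By Lemma 1(i), $g^k\le D$. Each product (3) takes $kt$ multiplications by a linear form, at $O(bD)$ operations each. Including the computation of $\mathbf G\mathbf X$ and Gaussian elimination, the expected cost of Part 1 is

$$O\Big(\gamma^{-(k+2)}(aN+h)\big(abN+ktbD^2+D^3\big)\Big). \tag{10}$$

**Lemma 4.** *With admissible parameters, Part 2 takes $O_\varepsilon(dr^4e^{6p(r+1)/\varepsilon})$ expected operations.*

*Proof.* The rows in $I$ contain at most $pn|I|$ errors. So at least half of the columns have at most $2p|I|$ errors in $I$. Take such a column, and pick the elements of $\omega$ one at a time. By Lemma 2 and (6), at least $(1-2p)|I|-r\ge\varepsilon|I|$ clean entries are available at each pick. Thus $\omega$ is clean with probability at least

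$$(1+2p/\varepsilon)^{-(r+1)}\ge e^{-2p(r+1)/\varepsilon}.$$

All $Q$ subsets therefore fail with probability at most $\varepsilon$.

Let $w_j$ be the probability that one draw picks and decodes column $j$. We have $w_j\le1/n$ and $\sum_jw_j\ge(1-\varepsilon)/2$.

Fix a row $i$ and a current set $J$ with $|J|\le r$. The columns corrupted in row $i$ have total weight at most $p$. By (8), the columns outside $J$ that are clean in row $i$ have total weight at least

$$\frac{1-\varepsilon}{2}-p-\frac rn\ \ge\ \frac\varepsilon4 .$$

So the next element of $J$ arrives within $4/\varepsilon$ expected draws. It is clean in row $i$ with probability at least $(1+4p/\varepsilon)^{-1}\ge e^{-4p/\varepsilon}$.

One pass through steps 6–7 thus costs $O(Qr^4/\varepsilon)$ in expectation, and succeeds with probability at least $e^{-4p(r+1)/\varepsilon}$. The passes are independent and identically distributed. Wald's identity, summed over the rows, gives the bound. $\square$

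In Part 3, each successive element of $\omega$ is picked from at least $d-r$ entries, of which at most $q(d-r)$ are corrupted. So a trial succeeds with probability at least $(1-q)^{r+1}$. It costs $O(r^3)$, which gives the last bound in the theorem.

### Choice of parameters

Put $\rho=62+1/\varepsilon$, $K=3\rho$ and $m=k\ell$. In both cases below, $b\le61r$ and

$$a=b+\lceil r/\varepsilon\rceil\le\rho r,\qquad \delta=e^{-3pa},\qquad \eta=\gamma=\delta/4 .$$

Condition (6) holds because $1-2p-\varepsilon\ge\varepsilon$. For $C\ge3\rho$ we have $d\ge3a$, so $pd/(d-a)\le3p/2\le3/4$. Since $1-x\ge e^{-2x}$ on $[0,3/4]$, condition (7) holds. It remains to check (4) and (8), and to bound (10). Note that (10) is $O(\gamma^{-(k+2)}R^6)$, where $R=\max\{a,kt,N,h,D\}$.

**Case 1: $Kp\le1$.** Here $\ell=\lceil Kpr\rceil\ge3pa$, so $\eta=\gamma\ge(4e)^{-\ell}$. Take $t=\ell$ and $s=\lceil60r/k\rceil$. Then $60\lambda\le s/\ell\le61\lambda$. We use $\lambda\ge1$ and the bounds $(x/y)^y\le\binom xy\le(ex/y)^y$. They give

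$$(60\lambda)^\ell\le g\le(62e\lambda)^\ell,\qquad D\le(62e\lambda)^m .$$

Since $r=\lambda m$ and $15>2e^2$,

$$(\eta g)^k\ge(15\lambda/e)^m>(2e\lambda)^m\ge\binom{r+m-1}{m},$$

which is (4). Next, $N\le(r/\lambda)(62e\lambda)^\ell$ and $h\le2r(4e)^\ell$. So (1) implies (8) when $C$ is large.

Finally, $k\le m\le2^m$ and $r\le(2\lambda)^m$. Hence $R\le(C_1\lambda)^m$ for some $C_1=C_1(\varepsilon)$. Also $\gamma^{-(k+2)}\le(4e)^{3m}$. Thus (10) is at most $(C\lambda)^{6m}$.

**Case 2: $Kp>1$.** Here $\ell=m=r$ and $k=\lambda=1$. Take $s=b=2r$ and $t=\tau r$, where $\tau=\lceil8e^{3\rho/2}\rceil$. Then

$$\frac{g}{\binom{r+t-1}{t}}=\prod_{j=r}^{2r-1}\frac{t+j}{j}>\Big(\frac\tau2\Big)^r\ge4e^{3\rho r/2}\ge\frac1\eta,$$

which is (4). We have $N=D=g\le2^{(\tau+2)r}$, so $R$ and $1/\gamma$ are at most $C_1^r$ for some $C_1=C_1(\varepsilon)$. For large $C$, (1) implies (8), and (10) is at most $C^{6r}$.

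In both cases $p(r+1)\le2\ell$, so the bound of Lemma 4 is at most $C^\ell r^4d$. This proves (2). Finite expected cost implies termination with probability 1, which completes the proof. $\square$

## B Proof of Corollary 1

Write $C_0$ for the constant $C$ of Theorem 1. Either $\ell=1$ or $\ell\le2Kpr$.

**(a)** Take $k=\lfloor r/\ell\rfloor$, so that $\lambda<2$. It suffices to have $n\ge(2C_0)^\ell r$. If $\ell=1$, this follows from $n\ge Cr$. Otherwise it follows from $\ell\le2Kc\log(n/r)$, for small $c$. Since $k\ell\le r$ and $1-q\ge\varepsilon$, the total cost is $(d+n)2^{O(r)}$.

**(b)** Assumption **A4** implies **A4′** with $\varepsilon=1/4$ and $p=1/(2r+2)$. For $r\le2$, apply Theorem 1. For $r\ge3$, run LCPCA with

$$k=1,\quad t=2,\quad s=b=4(r+1),\quad a=b+r,\quad \eta=\tfrac1{16},$$

and take $\delta=1/15$ in the analysis.

Condition (4) holds because $\eta g>(r+1)^2/2>\binom{r+1}2$. Condition (6) holds because $p\le1/8$. If $d\ge101a$, then

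$$\Big(1-\frac{pd}{d-a}\Big)^a\ge\Big(1-\frac{0.505}{r+1}\Big)^{5(r+1)}\ge\Big(1-\frac{0.505}4\Big)^{20}>\frac1{15},$$

which is (7). Since $\gamma=1/720$, $N=D=O(r^2)$ and $h=16r$, condition (8) follows from $n\ge Cr^2$. Now (10) is $O(r^9)$, and Lemma 4 gives $O(dr^4)$.

**(c)** Take $k=1$. We have $(C_0r)^\ell\le n$. For $\ell=1$ this follows from $n\ge Cr$, and otherwise from $\ell\le2Kc\log n/\log2r$, for small $c$. Since $\lambda\le r$, condition (1) holds and (2) is at most $n^6+n^5d$. Also $(1-q)^{-(r+1)}\le e^{4pr}=n^{O(1)}$. Writing out $\mathbf L$ and $\mathbf S$ takes $O(dnr)$ more operations. $\square$

## C Proof of Proposition 1

We again work in the Gaussian model of Appendix A.

**(a)** Split the rows into $I_1,I_2$ as evenly as possible, and the columns into halves $J_1,J_2$. Corrupt $I_1\times J_2$ and $I_2\times J_1$.

For $\beta>0$, let $\phi_\beta$ multiply the rows $I_2$ of $\mathbf U$ by $\beta$, divide the columns $J_2$ of $\mathbf\Theta$ by $\beta$, and adjust the errors so that $\mathbf M$ is unchanged. This is possible because $\mathbf L$ does not change on the two clean blocks. The maps $\phi_\beta$ form a group of diffeomorphisms of the parameter space.

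Restrict to the invariant set of full measure on which $\mathbf U_{I_1}$ and $\mathbf U_{I_2}$ have rank $r$. There, different values of $\beta$ give different subspaces and the same data.

Let $\mathcal E$ be the set of parameters on which a given measurable estimator is correct. It meets each orbit at most once, so the sets $\phi_\beta(\mathcal E)$ are pairwise disjoint. If $\mathcal E$ had positive Lebesgue measure, so would each of these uncountably many disjoint sets, which is impossible. Randomized estimators are covered by conditioning on their randomness.

**(b)** By passing to a fixed maximal square submatrix, we may assume that the submatrix is $\kappa\times\kappa$. If $\kappa\le r$, its determinant is a nonzero polynomial in the parameters. So let $\kappa>r$.

Suppose that it has $\kappa-r$ errors in distinct rows and columns. Set these errors to 1 and the others to 0. Let $\mathbf L$ be an identity matrix on the remaining $r$ rows and columns, and zero elsewhere. The result is a permutation matrix. The determinant is thus a nonzero polynomial, and the submatrix is almost surely nonsingular.

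Otherwise, we use König's theorem: in a bipartite graph, a maximum matching and a minimum vertex cover have the same size. It shows that $\kappa-r-1$ rows and columns cover all the errors. What remains is a clean $u\times v$ block with $u+v=\kappa+r+1$ and $u,v\le\kappa$. Hence $uv\ge(r+1)\kappa$.

A given block is clean with probability at most $(1-p)^{uv}$, and there are at most $4^\kappa$ blocks. Since $pr\ge3$, the probability of singularity is at most

$$(4e^{-pr})^\kappa\le e^{-pr\kappa/2}\le e^{-pr^2/2}.$$

For an adaptive procedure, fix its randomness. Its queries are then determined for as long as every answer is "full rank". A union bound over this sequence proves the claim.

**(c)** The expected number of clean $(r+1)\times(r+1)$ submatrices is at most

$$\Big(\frac{en}r\Big)^{2(r+1)}e^{-p(r+1)^2}\le\exp\Big((r+1)\big(2+\tfrac{pr}6-pr\big)\Big)\le e^{-pr^2/6},$$

where the last step uses $2\le2pr/3$. Markov's inequality completes the proof. $\square$
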